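# Optimal Speedup in Nonconvex Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence guarantee for adaptive personalized federated learning (APFL) on nonconvex losses has a residual error, and only some of its terms improve with the number of clients. We determine how far any algorithm can improve on this. Under the assumptions of that guarantee, collaboration gives no worst-case speedup once the target accuracy is below the gradient diversity. We then measure heterogeneity by distances between data distributions. For bounded smooth losses, suppose that all but $b$ of $n$ clients must find an $\epsilon$-stationary point of their own risk. When the heterogeneity exceeds $\epsilon$, the optimal number of oracle calls per client is, up to logarithmic factors,

$$
\epsilon^{-3}\Big(\rho+\frac1{b+1}\Big)\qquad\text{and}\qquad \epsilon^{-3}\Big(\frac1n+h+\min\Big\{\frac1{b+1},\frac{h^2}{\epsilon}\Big\}\Big)
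$$

under $L_1$ distance $\rho$ and Hellinger distance $h$, respectively. The lower bounds hold for all randomized algorithms with unlimited communication. The matching algorithms have no residual error.

## 1 Introduction

A client joins a federation in order to reach a good model with less data and computation of its own. If the $n$ clients share one distribution, each can do a $1/n$ fraction of the work, which is known as *linear speedup*. If their distributions differ, a single global model is biased for each of them, and each needs a personalized model. It is then unclear how much of the speedup survives.

Deng, Kamani and Mahdavi (2020) proposed APFL, which mixes a local model with the global one. Their nonconvex convergence bound has a residual that grows with the *gradient diversity* $\zeta_i$. It gains from $n$ in only some terms, and they ask whether separate learning rates would repair this. Their generalization bound assumes a bounded loss and uses another measure of heterogeneity, the $L_1$ distance between the local and average distributions. They regard the two measures as counterparts.

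We first prove that under gradient diversity no algorithm has both linear speedup and a vanishing residual. We then study optimization under distances between distributions. The answer depends on which distance is used and on whether a few clients may be left unserved. Table 1 gives the main cases.

| Heterogeneity | Every client | 90% of the clients |
|---|---|---|
| $L_1$ distance at most $\rho$ | $1$ | $\min\{n,1/\rho\}$ |
| Hellinger distance at most $h$ | $\min\{n,\max\{1,\epsilon/h^2\}\}$ | $\min\{n,1/h\}$ |

**Table 1.** Optimal speedup over training alone, up to logarithmic factors, when the heterogeneity exceeds the target accuracy $\epsilon$.

For example, take $n=1/\epsilon$ and heterogeneity $\epsilon^{3/4}$. Serving everyone costs $\epsilon^{-3}$ calls per client under $L_1$ distance and $\epsilon^{-5/2}$ under Hellinger distance. Serving 90% costs $\epsilon^{-9/4}$ under either. Identical clients would need $\epsilon^{-2}$.

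**Organization.** Section 2 reviews earlier work, and Section 3 states the model and the lower bounds. Section 4 describes two algorithms, whose guarantees appear in Section 5. Sections 6 and 7 discuss consequences and limitations. The appendices contain the proofs.

## 2 Related Work

**Lower bounds for personalization:** Chen et al. (2023) show that, for strongly convex losses, the better of FedAvg and local training is approximately minimax optimal. Even et al. (2022) characterize the collaboration speedup for convex losses. Scaman et al. (2024) treat strongly convex and Polyak–Łojasiewicz objectives under total variation distance. Hanzely et al. (2020) give lower bounds for a convex regularized formulation. These results do not cover general nonconvex objectives.

**Nonconvex optimization with helpers:** The closest upper bounds are due to Chayti et al. (2021) and Chayti and Karimireddy (2024). They remove the residual for one target client under Hessian dissimilarity $\delta$. With independent samples and unit gap and noise, the latter use order $\delta\epsilon^{-4}$ target gradients. Our assumptions only give $\delta\le\rho$, so for $\rho>\epsilon$ this does not improve on training alone. Shyam and Bullins (2026) prove lower bounds for biased oracles at accuracies no finer than the bias. We study accuracies finer than the bias.

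**Hard instances:** Chains, soft projections and a confining quadratic come from Carmon et al. (2020). Arjevani et al. (2023) place the noise at the next link of the chain, using a smooth indicator. They obtain the single-client bounds $\epsilon^{-4}$ and, under mean-squared smoothness, $\epsilon^{-3}$. Biased signs are a standard device (Agarwal et al., 2012). We use all of these ideas. The new step is to split a chain between the clients so that their distributions remain close.

**Warm starts and reweighting:** Our subroutine is SPIDER (Fang et al., 2018). Passing a model from client to client is an established practice (Chang et al., 2018), as is weighting examples by gradient alignment (Ren et al., 2018). Our potential argument for the weights follows the boosting arguments of Trevisan et al. (2009) and Hardt and Rothblum (2010). To our knowledge, the resulting complexities and their optimality are new.

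## 3 Personalized Federated Learning under a Budget

### 3.1 Oracle model

Client $i\in[n]$ has a distribution $\mathcal D_i$ and the risk

$$
f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}\,\ell(x;\xi)+\tfrac\lambda2\|x\|^2,\qquad x\in\mathbb R^d .
$$

The loss $\ell$ and the weight decay $\lambda\ge0$ are common to all clients, and the dimension is unrestricted. Write $F=\frac1n\sum_i f_i$ and $\bar{\mathcal D}=\frac1n\sum_i\mathcal D_i$. The letters $c,C$ denote positive absolute constants. Throughout, $\epsilon\le c$ and $\Lambda=\log(n/\epsilon)$.

**Definition 1 (Algorithms).** A *call* names a client $i$ and three points. The client draws a fresh $\xi\sim\mathcal D_i$ and returns $\ell(\cdot;\xi)$ and $\nabla\ell(\cdot;\xi)$ at these points. An algorithm knows $d$, $\lambda$ and the parameters of the problem class. It chooses each call from its random seed and all earlier answers, and finally outputs $\hat x_1,\dots,\hat x_n$. It has *budget* $T$ if it never calls any client more than $T$ times. Client $i$ is *served* if $\|\nabla f_i(\hat x_i)\|\le\epsilon$.

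APFL evaluates each sample at two points. Hence $T$ iterations of it have budget $T$, whatever the learning rates, mixing weights and synchronization schedule.

**Definition 2 (Heterogeneity).** The gradient diversity, $L_1$ distance and Hellinger distance of client $i$ are

$$
\zeta_i=\sup_x\|\nabla f_i(x)-\nabla F(x)\|^2,\qquad \rho_i=\|\mathcal D_i-\bar{\mathcal D}\|_1,\qquad h_i=H(\mathcal D_i,\bar{\mathcal D}),
$$

where $H^2(Q,P)=\int(\sqrt{dQ}-\sqrt{dP})^2$. Recall that $h_i^2\le\rho_i\le2h_i$.

**Assumption 1 (Bounded Variance).** Each $f_i$ is $L$-smooth, $f_i(0)-\inf f_i\le\Delta$, and every client's stochastic gradients have variance at most $\sigma^2$.

**Assumption 2 (Bounded Smooth Loss).** Each $\ell(\cdot;\xi)$ is $1$-smooth with values in $[0,1]$, and $\lambda\le1$.

Assumption 1 is the setting of the nonconvex analysis of APFL. Assumption 2 combines the bounded loss of its generalization analysis with smoothness. For $L$-smooth losses with values in $[0,B]$, replace $\epsilon$ by $\epsilon/\sqrt{LB}$. Comparing the loss at $x+\nabla\ell$ and $x-\nabla\ell$ shows that Assumption 2 implies $\|\nabla\ell\|\le1$.

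**Definition 3 (Complexity).** $\mathsf T_1(\rho,b)$ is the least budget with which some algorithm serves all but $b$ clients, with probability at least $2/3$, on every instance satisfying Assumption 2 and $\max_i\rho_i\le\rho$. $\mathsf T_H(h,b)$ is defined likewise with $\max_i h_i\le h$.

### 3.2 Lower bounds

**Theorem 1 (Lower bound under gradient diversity).** Let $\zeta\ge0$ and $T\ge\sigma^2/(L\Delta)+L\Delta/\sigma^2$. For every algorithm with budget $T$, there is an instance satisfying Assumption 1 and $\max_i\zeta_i\le\zeta$ on which, with probability at least $3/4$,

$$
\|\nabla f_1(\hat x_1)\|^2\ \ge\ c\left(\sigma\sqrt{\frac{L\Delta}{nT}}+\min\Big\{\zeta,\ \sigma\sqrt{\frac{L\Delta}{T}}\Big\}\right).
$$

*Proof.* See Appendix A.3. ∎

**Remark 1.** If also $T\ge nL\Delta/\sigma^2$, the better of minibatch SGD on $F$ and SGD on $f_1$ attains this bound in expectation (Ghadimi and Lan, 2013).

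Now suppose an algorithm guarantees expected squared gradient norm $\kappa\zeta+O(\sigma\sqrt{L\Delta/(nT)})$. Taking $\zeta=\sigma\sqrt{L\Delta/T}$ and $n$ large forces $\kappa\ge c$. So no learning rates or mixing weights can combine linear speedup with an arbitrarily small residual coefficient.

The APFL residual also contains $\Gamma=\sup_{x,x'}\|\nabla F(x)-\nabla F(x')\|^2$. Our class does not restrict $\Gamma$, and the optimal rate does not involve it.

**Theorem 2 (Lower bounds under distribution distances).** Let $0\le b<n/2$ be an integer and let $\rho,h\in[C\Lambda\epsilon,1]$. Then

$$
\mathsf T_1(\rho,b)\ge \frac c{\epsilon^{3}}\Big(\rho+\frac1{b+1}\Big),\qquad
\mathsf T_H(h,b)\ge \frac c{\epsilon^{3}}\Big(\frac1n+h+\min\Big\{\frac1{b+1},\frac{h^2}{\Lambda\epsilon}\Big\}\Big).
$$

The terms involving $b$ remain valid lower bounds if we also require $\max_i\zeta_i\le C\epsilon^2$.

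*Proof.* See Appendix A.4. ∎

**Remark 2.** If $\rho\le\epsilon/2$, any $\epsilon/2$-stationary point of $F$ serves every client. Theorem 2 therefore covers the whole range in which personalization is needed, apart from a logarithmic window.

**Technical challenges.** A standard hard chain cannot simply be given to one client, since that client would then be far from the rest. Nor can it be given to all clients, since they could then share the work. We divide the chain into *wells* and *hints*. The wells provide the total decrease in function value, but each lies in a hidden direction and is invisible from elsewhere. A hint is a slight bias in one client's samples that points toward the next well. At most one hint is active at any point, so the heterogeneity stays small.

## 4 Optimization Method

Both algorithms work under Assumption 2. They treat the clients in turn and maintain a shared point $w$, initially $0$.

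### 4.1 Descent subroutine

Let $\phi(x)=\mathbb E\,\phi(x;\omega)+\frac\lambda2\|x\|^2$, where each $\phi(\cdot;\omega)$ is $2$-smooth and $2$-Lipschitz. Fix $\nu\in(0,1)$ and $\Lambda'=C\Lambda$.

The procedure $\mathrm{Descend}(\phi,x)$ keeps an estimate $g$ of $\nabla\phi(x)$. If $\|g\|\le3\nu$, it stops and returns $x$. Otherwise it moves to $x-\nu g/\|g\|$ and repeats.

Estimates are formed in *epochs* of $\lceil1/\nu\rceil$ estimates. The first estimate of an epoch averages $\lceil64\Lambda'/\nu^2\rceil$ fresh gradients. Each later one adds the average of $\lceil64\Lambda'/\nu\rceil$ fresh differences $\nabla\phi(x_{\rm new};\omega)-\nabla\phi(x_{\rm old};\omega)$. The term $\lambda x$ is computed exactly.

### 4.2 Relay

> **Algorithm 1.** Set $\nu=\epsilon/4$ and $D=\rho+2/(b+1)$. For $i=1,\dots,n$:
>
> 1. Run $\mathrm{Descend}(f_i,w)$ on client $i$'s own samples for at most $\lceil2D/\nu^2\rceil$ steps. Let $\hat x_i$ be the last iterate.
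> 2. If the step limit was reached, set $w\leftarrow\hat x_i$.

A client that reaches the limit has lowered its own risk by more than the heterogeneity can explain. It has therefore lowered $F$ as well, and this can happen only a few times.

### 4.3 Adaptive reweighting

Calling a uniformly random client gives a sample from $\bar{\mathcal D}$. For $\theta\in L^2(\bar{\mathcal D})$, define

$$
F_\theta(x)=\mathbb E_{\xi\sim\bar{\mathcal D}}\big[(1+\theta(\xi))\,\ell(x;\xi)\big]+\tfrac\lambda2\|x\|^2 .
$$

> **Algorithm 2.** Set $\nu=\epsilon/8$. For $i=1,\dots,n$, reset $\theta\leftarrow0$ and repeat:
>
> 1. Set $w\leftarrow\mathrm{Descend}(F_\theta,w)$, using samples from $\bar{\mathcal D}$.
> 2. Form an estimate $\hat g$ of $\nabla f_i(w)$ from $\lceil64\Lambda'/\nu^2\rceil$ samples of client $i$.
> 3. If $\|\hat g\|\le7\nu$, output $\hat x_i=w$ and go to the next client.
> 4. Otherwise set $\theta(\cdot)\leftarrow\theta(\cdot)+\nu\langle\hat g/\|\hat g\|,\nabla\ell(w;\cdot)\rangle$.

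After $m$ updates, $\theta$ is stored as $m$ pairs $(w_l,a_l)$, where $a_l$ is the unit vector used in step 4. To sample $F_\theta$, draw $\xi\sim\bar{\mathcal D}$ and a uniform $l\in[m]$, and use

$$
\phi(x;\xi,l)=\big(1+m\nu\langle a_l,\nabla\ell(w_l;\xi)\rangle\big)\,\ell(x;\xi). \tag{1}
$$

For $m=0$ the weight is $1$. A gradient difference needs the points $w_l$, $x_{\rm old}$ and $x_{\rm new}$, so it costs one call. If $m\nu\le1$, the weight lies in $[0,2]$ and (1) meets the requirements of Section 4.1. The algorithm halts if a client's budget runs out.

## 5 Convergence Analysis

**Theorem 3 (Guarantee for the relay).** If $\max_i\rho_i\le\rho\le2$, Algorithm 1 serves all but $b$ clients with probability at least $2/3$, within budget

$$
O\Big(\Lambda\,\epsilon^{-3}\Big(\epsilon+\rho+\frac1{b+1}\Big)\Big).
$$

*Proof.* See Appendix B.2. ∎

**Theorem 4 (Guarantee for adaptive reweighting).** If $\max_i h_i\le h$ and $72h^2\le\epsilon$, Algorithm 2 serves every client with probability at least $2/3$, within budget

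$$
O\Big(\Lambda\Big(\frac1{n\epsilon^3}+\frac1{\epsilon^2}+\frac{h^2}{\epsilon^4}\Big)\Big).
$$

*Proof.* See Appendix B.3. ∎

**Corollary 1 (Optimal complexity).** In the range of Theorem 2, up to constants and factors of $\Lambda$,

$$
\mathsf T_1(\rho,b)\asymp\epsilon^{-3}\Big(\rho+\frac1{b+1}\Big),\qquad
\mathsf T_H(h,b)\asymp\epsilon^{-3}\Big(\frac1n+h+\min\Big\{\frac1{b+1},\frac{h^2}\epsilon\Big\}\Big).
$$

*Proof.* The lower bounds are Theorem 2, and the first upper bound is Theorem 3. For the second, take the better of Theorem 3 with $\rho=2h$ and Theorem 4. If Theorem 4 does not apply, then $h^2/\epsilon>1/72$ and Theorem 3 alone suffices. ∎

## 6 Discussion and Extensions

**Distribution distance and gradient diversity.** When every client must be served, the analogy drawn by Deng et al. is accurate for the $L_1$ distance. All speedup disappears once $\rho$ or $\sqrt{\zeta}$ is slightly above $\epsilon$.

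The Hellinger distance behaves differently. It still allows $\sqrt{\zeta_i}$ to be of order $h$, yet some speedup persists until $\epsilon$ is of order $h^2$. A small Hellinger distance bounds how much there is to learn about the density ratio over the entire optimization path.

**Global versus local training.** The nonconvex analogue of the alternative of Chen et al. holds for the worst client under gradient diversity and under $L_1$ distance. It fails by polynomial factors in the other three cells of Table 1. There, a stationary point of $F$ need not serve the clients, local training costs $\epsilon^{-3}$, and our algorithms can be polynomially cheaper.

**The cost of the last few clients.** Under $L_1$ distance the optimal speedup is $\min\{b+1,1/\rho\}$. Adding clients does not help unless more of them may be left unserved. If $\rho\le1/n$, then 90% of the clients obtain linear speedup, up to a logarithm, at arbitrarily small $\epsilon$.

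## 7 Conclusion and Future Work

We determined the optimal speedup for personalized stationary points under three measures of heterogeneity. Under the two distribution distances, we did so for every allowance $b<n/2$.

Several limitations remain. The budget counts calls per client, and our algorithms treat clients sequentially, so we do not bound the optimal parallel time or communication. Each sample is evaluated at three points. The lower bounds extend to any fixed number of points, but we do not claim them for unrestricted reuse of stored data. Finally, the algorithms are tuned using a bound on the heterogeneity, and logarithmic gaps remain.

## A Proof of Lower Bounds

### A.1 Construction

Fix integers $1\le M\le n$ and $k\ge1$, a bias $\beta\in(0,1]$, and an integer $s\ge400\log(3n(T+1))$. Let $\mathbb U=\{\pm s^{-1/2}\}^s$. For $u$ uniform on $\mathbb U$ and $\|z\|\le1$, Hoeffding's inequality gives

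$$
\mathbb P(\langle u,z\rangle>t)\le e^{-st^2/2}. \tag{2}
$$

By (2) and a union bound, there are $v_1,\dots,v_M\in\mathbb U$ with pairwise inner products at most $1/8$. Fix them. Draw hidden vectors $u_{ij}$, for $i\in[M]$ and $j\in[k]$, independently and uniformly from $\mathbb U$.

**Losses.** A point $x$ consists of blocks $x_0$ and $x_{ij}$ in $\mathbb R^s$. Let $\pi(z)=z/\sqrt{1+\|z\|^2}$ and

$$
y_{i0}=\langle v_i,\pi(x_0)\rangle,\qquad y_{ij}=\langle u_{ij},\pi(x_{ij})\rangle\quad(j\ge1).
$$

Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,3/4]$ and $1$ on $[4/5,\infty)$. Put

$$
\tau(y)=1-\psi(y+\tfrac14),\qquad \Phi(y)=(y-\tfrac14)_+^3,\qquad A=6(1+2\|\psi'\|_\infty),
$$

$$
\Theta_{ij}=\tau(y_{ij})\prod_{l=0}^{j-1}\psi(y_{il}),\qquad W_i=A\sum_{j=1}^k\Phi(y_{ij}).
$$

A sample $\xi$ consists of vectors $\xi_0,\xi_{ij}\in\mathbb U$ and signs $\eta_1,\dots,\eta_M$. Define

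$$
N(x;\xi)=A\langle\xi_0,\pi(x_0)\rangle+\sum_{i,j}\Theta_{ij}\langle\xi_{ij},\pi(x_{ij})\rangle .
$$

We take $\lambda=\beta/50$ and one of two losses:

$$
\ell=-N-\beta\sum_iW_i\quad\text{(shared wells)},\qquad
\ell=-N-\frac1k\sum_i\eta_i\,\psi(y_{i0})W_i\quad\text{(private wells)}.
$$

Private wells are used only when $k\beta\le1$.

**Distributions.** Under the law $P$, all signs in $\xi$ are independent and fair. Let $p=1$, or let $p=\sqrt{3s}\,\beta$ provided this is at most $1$. The law $Q_i$ differs from $P$ in three independent parts:

- The vector $\xi_0$ has independent coordinates and mean $\beta v_i$.
- With probability $p$, the vectors $\xi_{i1},\dots,\xi_{ik}$ have independent coordinates and means $(\beta/p)u_{ij}$. Otherwise they are all fair.
- With private wells, $\eta_i$ has mean $k\beta$.

Set $\mathcal D_i=Q_i$ for $i\le M$ and $\mathcal D_i=P$ for $i>M$. Then, for $i\le M$,

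$$
f_i/\beta=-Ay_{i0}-\sum_j\Theta_{ij}y_{ij}-\mathcal W_i+\|x\|^2/100. \tag{3}
$$

Here $\mathcal W_i=\sum_{i'}W_{i'}$ for shared wells and $\mathcal W_i=\psi(y_{i0})W_i$ for private wells.

### A.2 Proof of Useful Lemmas

**Lemma 1 (Regularity).**

(a) At each $x$, at most one $\psi(y_{i0})$ and at most one $\Theta_{ij}$ are nonzero. Wherever one of these functions vanishes, so do its first two derivatives.

(b) For any vectors $\xi_0,\xi_{ij}$ of norm at most $1$, the value, gradient and Hessian of $N$ are bounded by an absolute constant. The same holds for $\frac1k\sum_i\eta_i\psi(y_{i0})W_i$.

(c) We have $0\le\sum_iW_i\le AMk$, and the Hessian of $\sum_iW_i$ is bounded by an absolute constant.

*Proof.* (a) For $i\ne i'$ we have $y_{i0}+y_{i'0}\le\|v_i+v_{i'}\|\le3/2$, so at most one $y_{i0}$ exceeds $3/4$. If $\Theta_{ij}\ne0$, then $j$ is the first index with $y_{ij}\le3/4$. The zero sets of $\psi$ and $\tau$ are closed half-lines, on which all their derivatives vanish.

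(b) By (a), it suffices to bound a single term of each sum. Consider $\Pi(y)=\prod_l\psi(y_l)$. Since $1-\psi$ is nonnegative with bounded second derivative, $\psi'^2\le C(1-\psi)$. Let $Z$ count the failures in independent trials with success probabilities $\psi(y_l)$. Using $\psi^2\le\psi$,

$$
\sum_l(\partial_l\Pi)^2\le C\,\mathbb P(Z=1),\qquad \sum_{l\ne m}(\partial_l\partial_m\Pi)^2\le2C^2\,\mathbb P(Z=2).
$$

The diagonal second derivatives are at most $\|\psi''\|_\infty$ in magnitude. So $\Pi$ has bounded gradient and Hessian, whatever the number of factors.

For fixed $i$, each $y_{il}$ depends on its own block and has bounded gradient and Hessian. The chain and product rules now give the claim for $N$. The function $W_i/k$ is an average of functions with bounded value, gradient and Hessian, which gives the second claim.

(c) We have $0\le\Phi\le1$ on $[-1,1]$, and the Hessian is block diagonal with bounded blocks. ∎

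**Lemma 2 (Stationary points).** Let $i\le M$. If $\|\nabla f_i(x)\|\le\beta/50$, then $y_{ij}\ge4/5$ for all $0\le j\le k$.

*Proof.* Suppose not, and let $j$ be the first index with $y_{ij}<4/5$. Let $z$ be the corresponding block and $u$ its vector, which is $v_i$ if $j=0$ and $u_{ij}$ otherwise. With the other blocks fixed, (3) equals $V(y_{ij})+\|z\|^2/100$ for a function $V$.

We claim that $V'\le-1$. Let

$$
R=\sum_{m>j}\tau(y_{im})\,y_{im}\prod_{j<l<m}\psi(y_{il}).
$$

At most one term is nonzero, so $|R|\le1$.

- If $j=0$, then up to a constant $V(y)=-Ay-\psi(y)R-\mathcal W_i$, and $\mathcal W_i$ is nondecreasing in $y$. Hence $V'\le-A+\|\psi'\|_\infty\le-1$.
- If $j\ge1$, then up to a constant $V(y)=-\tau(y)y-\psi(y)R-A\Phi(y)$. For $y\le1/2$ this gives $V'=-1-A\Phi'\le-1$. For $y>1/2$ it gives $V'\le2\|\psi'\|_\infty-3A/16\le-1$.

The gradient of (3) in $z$ is therefore $q=-aJu+z/50$ with $a\ge1$, where $J$ is the Jacobian of $\pi$. Put $\mu=\sqrt{1+\|z\|^2}$. The matrix $J$ has eigenvalue $\mu^{-3}$ along $z$ and $\mu^{-1}$ on $z^\perp$.

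If $\|z\|\le2$, then $\|q\|\ge5^{-3/2}-1/25>1/50$.

If $\|z\|>2$, let $\vartheta\in[0,\pi]$ be the angle between $z$ and $u$. From $y_{ij}<4/5$ and $\|z\|/\mu>2/\sqrt5$ we get $\cos\vartheta<2/\sqrt5$. So either $\cos\vartheta\le0$ or $\sin\vartheta>1/\sqrt5>\mu^{-2}$. In both cases $\cos\vartheta/\mu^3\le\sin\vartheta/\mu$. The radial component of $q$ is $\|z\|/50-a\cos\vartheta/\mu^3$, and its tangential component has norm $a\sin\vartheta/\mu$. These two numbers sum to at least $1/25$, so $\|q\|\ge1/(25\sqrt2)>1/50$.

Both cases contradict the hypothesis. ∎

**Lemma 3 (Cost of finding the wells).** Let $T\le k/(4000\beta^2)$ and $i\le M$. Every algorithm with budget $T$ satisfies

$$
\mathbb P\big(\|\nabla f_i(\hat x_i)\|\le\beta/50\big)\le1/4,
$$

where the probability includes the draw of the hidden vectors.

*Proof.* Say that a point *hits* $j\in[k]$ if $y_{ij}>1/4$ there. Let $E$ be the event that $\hat x_i$ hits every $j$. By Lemma 2, it suffices to bound $\mathbb P(E)$.

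Let $\mathbb P$ denote the joint law of the hidden vectors, the seed and the transcript. Let $\mathbb P_0$ be the same law when the vectors $\xi_{i1},\dots,\xi_{ik}$ in client $i$'s samples are made fair. The loss is unchanged.

*Step 1: $E$ is unlikely under $\mathbb P_0$.* Draw all samples in advance. Condition on them, on the seed, and on the vectors $u_{i'j}$ with $i'\ne i$. The vectors $u_{i1},\dots,u_{ik}$ remain independent and uniform. List the query points in order, followed by $\hat x_i$. The list has at most $3nT+1$ entries.

Fix positions $t_1,\dots,t_k$. Consider a modified run in which the answer at point $t$ is computed with $u_{ij}$ replaced by $0$ whenever $t_j>t$. The functions $\psi,\tau,\Phi$ are constant on $(-\infty,1/4]$, with zero derivative there. So if each $j$ is first hit at position $t_j$ in the original run, the two runs coincide, by induction on $t$.

In the modified run, point $t$ depends only on those $u_{ij}$ with $t_j<t$. Reveal the vectors in increasing order of $t_j$ and apply (2). The probability that point $t_j$ hits $j$ for every $j$ is at most $e^{-ks/32}$. A union bound over the positions gives

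$$
\mathbb P_0(E)\le(3nT+1)^ke^{-ks/32}\le e^{-ks/64}.
$$

*Step 2: the two laws are close.* Condition on the hidden vectors, the seed and the past. A call to any other client has the same law under $\mathbb P$ and $\mathbb P_0$.

By Lemma 1(a), the answer to a call to client $i$ involves at most three of the vectors $\xi_{i1},\dots,\xi_{ik}$, and the conditioning determines which. The other parts of the sample that it involves are independent of these and have the same law in both experiments. The $\chi^2$ divergence of these at most $3s$ signs from fair signs is at most

$$
p^2\big((1+\beta^2/p^2)^{3s}-1\big).
$$

Now use $\mathrm{KL}\le\log(1+\chi^2)$. The call contributes at most $3s\beta^2$ if $p=1$, and at most $(e-1)p^2\le6s\beta^2$ if $p=\sqrt{3s}\,\beta$. The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le6s\beta^2T$.

*Step 3.* By data processing, $\mathrm{KL}(\mathbb P\|\mathbb P_0)\ge\mathbb P(E)\log(1/\mathbb P_0(E))-\log2$. Since $s\ge400$,

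$$
\mathbb P(E)\le\frac{384\beta^2T}{k}+\frac{64\log2}{ks}\le\frac14 .\qquad∎
$$

**Lemma 4 (Heterogeneity).** For every client $i$:

(a) With shared wells, $\zeta_i\le C\beta^2$.

(b) With shared wells and $p=1$, $h_i^2\le8ks\beta^2$.

(c) With shared wells and $p=\sqrt{3s}\,\beta$, $\rho_i\le12\sqrt s\,\beta$.

(d) With private wells, $p=1$ and $k\ge2s$, both $h_i$ and $\rho_i$ are at most $6k\beta$.

*Proof.* With shared wells, the risks under $Q_i$ and $P$ differ by $\beta(Ay_{i0}+\sum_j\Theta_{ij}y_{ij})$. Lemma 1(b) gives (a).

A sign with mean $\gamma$ has KL divergence at most $\gamma^2$ from a fair sign, and $H^2\le\mathrm{KL}$. So for $p=1$ and shared wells, $H^2(Q_i,P)\le(k+1)s\beta^2\le2ks\beta^2$. Private wells add $k^2\beta^2$, for a total of at most $2k^2\beta^2$ when $k\ge2s$. In case (c), the mixture contributes at most $2p$ to $\|Q_i-P\|_1$, and $\xi_0$ contributes at most $2\sqrt s\beta$. Their sum is at most $6\sqrt s\beta$.

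Balls around $P$ are convex in both distances. Hence the distance from $\mathcal D_i$ to $\bar{\mathcal D}$ is at most twice the largest distance from a client's law to $P$. Together with $\rho_i\le2h_i$, this proves (b)–(d). ∎

### A.3 Proof of Theorem 1

For the term containing $\zeta$, assume $\zeta>0$ and use shared wells with $M=p=1$. Rescale the loss and the weight decay so that the risks become $(Gr/\beta)f_i(x/r)$, for parameters $G,r>0$. By (3) and Lemmas 1 and 4(a), there is an absolute constant $C_1\ge1$ such that every client has

- smoothness at most $C_1G/r$ and initial gap at most $C_1Grk$;
- variance at most $C_1G^2/\beta^2$ and gradient diversity at most $C_1G^2$.

For a small absolute constant $c_1$, choose

$$
G^2=c_1\min\Big\{\zeta,\sigma\sqrt{\tfrac{L\Delta}T}\Big\},\qquad r=\frac{C_1G}L,\qquad \beta^2=\frac{C_1G^2}{\sigma^2},\qquad k=\Big\lfloor\frac{L\Delta}{C_1^2G^2}\Big\rfloor .
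$$

The condition on $T$ gives $G^2\le c_1\min\{\sigma^2,L\Delta\}$. So $\beta\le1$, $k\ge1$, and the instance lies in the required class. Moreover,

$$
\frac{k}{\beta^2}\ge \frac{L\Delta\sigma^2}{2C_1^3G^4}\ge \frac{T}{2C_1^3c_1^2}\ge4000T.
$$

By Lemma 3, for some value of the hidden vectors, client 1's gradient norm exceeds $G/50$ with probability at least $3/4$.

For the other term, apply the same argument to a single client with budget $nT$ and $G^2=c_1\sigma\sqrt{L\Delta/(nT)}$. Give that client's distribution to all $n$ clients, so that the diversity is zero. The larger of the two bounds is at least half their sum. ∎

### A.4 Proof of Theorem 2

We use shared wells only with $Mk\beta\le1$. By Lemma 1, the loss and its Hessian are then bounded by an absolute constant $C_0\ge1$ in both variants. Replace $\ell$ by $(\ell+C_0)/(2C_0)$ and $\lambda$ by $\lambda/(2C_0)$, so that Assumption 2 holds. Set

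$$
\beta=100C_0\epsilon,\qquad s=\lceil400\log(3n(\beta^{-3}+1))\rceil=O(\Lambda).
$$

Being served is now the event of Lemma 3. Since $k\le1/\beta$, this $s$ is large enough for every $T\le k/(4000\beta^2)$.

Take $M=2b+1\le n$. Success requires serving more than $M/2$ of the first $M$ clients. If $T\le k/(4000\beta^2)$, Lemma 3 and Markov's inequality show that this has probability at most $1/2$. So whenever the instances lie in the class, the complexity exceeds $k/(4000\beta^2)$.

We make four choices of parameters.

1. *Private wells, $p=1$, $k=\lfloor\delta/(6\beta)\rfloor$, where $\delta$ is $\rho$ or $h$.* The hypothesis $\delta\ge C\Lambda\epsilon$ gives $k\ge2s$, so Lemma 4(d) applies. This yields the terms $\rho\epsilon^{-3}$ and $h\epsilon^{-3}$. In particular both complexities are $\Omega(\epsilon^{-2})$, which covers choices 2 and 3 whenever their $k$ would be $0$.

2. *Shared wells, $p=\sqrt{3s}\,\beta$, $k=\lfloor1/(M\beta)\rfloor$.* We have $12\sqrt s\beta\le\rho\le1$, so $p\le1$ and Lemma 4(c) applies. Hence $\mathsf T_1=\Omega(\epsilon^{-3}/(b+1))$.

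3. *Shared wells, $p=1$, $k=\lfloor\min\{1/(M\beta),\,h^2/(8s\beta^2)\}\rfloor$.* Lemma 4(b) applies. Hence $\mathsf T_H=\Omega\big(\epsilon^{-3}\min\{1/(b+1),h^2/(\Lambda\epsilon)\}\big)$.

4. *Shared wells, $p=1$, $k=\lfloor1/\beta\rfloor$, now with $M=1$ and the law $Q_1$ given to all $n$ clients.* The heterogeneity is zero, and the algorithm amounts to one with a single client and budget $nT$. If $nT\le k/(4000\beta^2)$, Lemma 3 applies to each of its $n$ outputs. More than $n/2$ clients are then served with probability at most $1/2$. This yields the term $\epsilon^{-3}/n$.

The maximum of the applicable bounds is at least a third of their sum. The claim about $\zeta_i$ follows from Lemma 4(a), applied to choices 2 and 3. ∎

## B Proof of Convergence

### B.1 Proof of a Useful Lemma

We use Theorem 3.5 of Pinelis (1994) in the following form. If $(S_j)$ is a Hilbert-space martingale with $S_0=0$ and $\|S_j-S_{j-1}\|\le c_j$, then

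$$
\mathbb P\big(\sup_j\|S_j\|\ge t\big)\le2\exp\Big(-\frac{t^2}{2\sum_jc_j^2}\Big).
$$

Call a gradient estimate *accurate* if its error is at most $\nu$.

**Lemma 5 (Descent).** Given the past, an epoch contains an inaccurate estimate with probability at most $2e^{-\Lambda'}$. While estimates are accurate, each step lowers $\phi$ by at least $\nu^2/2$, and $\|\nabla\phi\|\le4\nu$ on stopping. A run of $t$ steps uses $O(\Lambda(\nu^{-2}+t/\nu))$ samples.

*Proof.* Let $B_1$ and $B_2$ be the two batch sizes. Within an epoch, the error is a martingale. It has $B_1$ increments of norm at most $4/B_1$, followed by at most $B_2/\nu$ increments of norm at most $4\nu/B_2$. The squares of these bounds sum to at most

$$
\frac{16}{B_1}+\frac{16\nu}{B_2}\le\frac{\nu^2}{2\Lambda'}.
$$

Pinelis' inequality gives the first claim.

If $g$ is accurate and $\|g\|>3\nu$, then $\langle\nabla\phi,g/\|g\|\rangle\ge2\nu$. Since $\phi$ is $3$-smooth, the step lowers it by at least $2\nu^2-\frac32\nu^2$. The bound on stopping follows from the triangle inequality. Finally, a run of $t$ steps has at most $1+t\nu$ epochs, so it uses at most $(1+t\nu)B_1+tB_2$ samples. ∎

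We count step 2 of Algorithm 2 as an epoch with one estimate. The arguments below show that, as long as estimates are accurate, either algorithm starts only $O(n/\epsilon^2)$ epochs. With $\Lambda'=C\Lambda$, a union bound over that many epochs shows that all estimates are accurate with probability at least $5/6$. We work on this event.

### B.2 Proof of Theorem 3

A client whose run stops before the step limit is served, by Lemma 5. A run that reaches the limit lowers $f_i$ by at least $D$.

Since $\ell\in[0,1]$, we have $|f_i-F|\le\rho/2$ everywhere. Such a run therefore lowers $F(w)$ by at least $D-\rho=2/(b+1)$. The point $w$ changes only after these runs, and $0\le F(w)\le F(0)\le1$. So there are at most $(b+1)/2$ such runs, and hence at most $b$.

By Lemma 5, each client uses $O(\Lambda(\epsilon^{-2}+D\epsilon^{-3}))$ samples. ∎

### B.3 Proof of Theorem 4

The hypothesis says that $9h^2\le\nu$. Put $K=9h^2/\nu^2$, so that $K\le1/\nu$. Norms and inner products of functions of $\xi$ are taken in $L^2(\bar{\mathcal D})$.

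**A good weight exists.** Fix a client $i$. The density $r=d\mathcal D_i/d\bar{\mathcal D}$ exists because $\bar{\mathcal D}\ge\mathcal D_i/n$. Let $\theta^*=\min\{r,4\}-1$. For all $r\ge0$,

$$
|\min\{r,4\}-1|\le3|\sqrt r-1|,\qquad (r-4)_+\le2(\sqrt r-1)^2 .
$$

It follows that $\|\theta^*\|\le3h$ and that, for every $x$,

$$
\|\nabla f_i(x)-\nabla F_{\theta^*}(x)\|=\big\|\mathbb E_{\bar{\mathcal D}}[(r-4)_+\nabla\ell(x;\xi)]\big\|\le2h^2\le\nu. \tag{4}
$$

**Each client makes at most $K$ updates.** Suppose that at most $K$ updates have been made for client $i$. Then the weight in (1) lies in $[0,2]$, so Lemma 5 applies and step 1 ends with $\|\nabla F_\theta(w)\|\le4\nu$.

If step 4 is reached, let $a=\hat g/\|\hat g\|$ and $\varphi=\langle a,\nabla\ell(w;\cdot)\rangle$. Then $|\varphi|\le1$ and $\langle a,\nabla f_i(w)\rangle\ge6\nu$. By (4),

$$
\langle\varphi,\theta^*-\theta\rangle=\langle a,\nabla F_{\theta^*}(w)-\nabla F_\theta(w)\rangle\ge6\nu-\nu-4\nu=\nu .
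$$

Therefore

$$
\|\theta+\nu\varphi-\theta^*\|^2\le\|\theta-\theta^*\|^2-\nu^2 .
$$

The squared distance starts at no more than $9h^2$. By induction, the number of updates never exceeds $K$. When the client finishes, $\|\nabla f_i(\hat x_i)\|\le8\nu=\epsilon$.

**The total descent is bounded.** Follow the value $F_\theta(w)$ through the entire algorithm. It starts at no more than $1$. It stays nonnegative because $1+\theta\ge0$. An update raises it by at most $\nu$, a reset raises it by at most $K\nu$, and each descent step lowers it by at least $\nu^2/2$. Over all clients, there are thus at most $2(1+2nK\nu)/\nu^2$ steps, spread over at most $n(K+1)$ runs. In particular every client finishes.

**Budget.** By Lemma 5, the number of samples from $\bar{\mathcal D}$ is at most $nS$, where

$$
S=C\Lambda\Big(\frac1{n\nu^3}+\frac{K+1}{\nu^2}\Big).
$$

Each of these samples comes from an independent uniformly random client. By Chernoff's bound, the probability that some client supplies more than $2S$ of the first $\lfloor nS\rfloor$ samples is at most $ne^{-S/3}\le1/6$. Step 2 adds $O(\Lambda(K+1)/\nu^2)$ calls per client.

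With probability at least $2/3$, every client is therefore served within budget $O(S)$. Substituting $\nu=\epsilon/8$ and $K=9h^2/\nu^2$ gives the stated bound. ∎
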